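# Technical Note: A Sharp Horizon-Free Guarantee for Warehouse Investments on a Scenario Tree

Claude

*Autonomous unpublished manuscript*

### Abstract

A firm that runs a warehouse must decide when to carry out projects that add storage and lower its unit production cost. We study this problem on an explicitly given scenario tree, with rate limits, convex piecewise linear operating costs, and precedence constraints. Unit savings are additive. Added stores are operated separately, which is no restriction in the classic linear model. Let $\bar B$ be the total capacity and $\bar K$ the total unit saving, so that $\bar B\bar K$ is the saving on one load of the warehouse. We show that linear programming and one minimum cut give, in polynomial time, a plan whose expected profit is within $(1+\varepsilon)\bar B\bar K$ of the optimum, whatever the horizon and the prices. We then show that a loss of $(1-\varepsilon)\bar B\bar K$ is NP-hard to guarantee, even in the classic model with either random data or chains of precedence constraints. For systems with lead times or serial stages and bounded stock, the method loses $\mathcal O(\bar B\bar K\log T)$ over $T$ periods.

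## 1 Introduction

The warehouse problem of Cahn [3] asks how much to produce, store and sell when prices and costs move with the seasons. Al-Gwaiz, Chao and Romeijn [1] add investment projects to this problem and solve the capacity expansion version for arbitrary deterministic prices. For projects that reduce the unit production cost, their global algorithm requires a constant base cost that no selling price falls below. They leave for future research projects that affect both capacity and cost, as well as projects that depend on each other.

The application that motivates their models is energy storage, where costs fluctuate, prices are uncertain, and charging is rate limited. Two opposing effects then act on the investment plan. A lower cost raises throughput, so each project makes the others more valuable. A lower cost in one period also draws production away from nearby periods, so savings at different dates compete. The first effect alone leads to a tractable supermodular maximization problem, but the second destroys that structure.

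In this note we show that the second effect is worth at most one warehouse load of savings over the entire horizon, and that this is exactly the worst-case price of polynomial-time computation. Let $\bar B$ be the capacity and $\bar K$ the unit saving when all projects are executed. For the convex single-product model of §2 and §3, on an explicit scenario tree, we prove the following.

- (i) The expected operating profit differs from a supermodular function of the investment plan by at most $\bar B\bar K$.
- (ii) A plan that loses at most $(1+\varepsilon)\bar B\bar K$ can be found in time polynomial in the input size and $1/\varepsilon$. Only the savings of projects that an optimal plan executes count toward this loss.
- (iii) Unless P = NP, no polynomial algorithm guarantees a loss of $(1-\varepsilon)\bar B\bar K$. This holds for independent projects with random data, and for chains of projects with deterministic data.

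A store that cycles daily earns a load of savings every day, so the bound in (ii) is about one day's savings, however many years the plan covers. The guarantee also holds if the operators ignore all future investments. For independent projects with deterministic data our lower bound is $(1/e-\varepsilon)\bar B\bar K$, and we do not determine the best constant in that case.

Work on the warehouse problem has mostly concerned a given facility. Charnes, Drèze and Miller [4] allow random prices, Secomandi [14] treats rate limits, Wolsey and Yaman [17] treat fixed costs, and Meunier and Sossou Edou [10] allow random outside interventions. Fine and Porteus [7] study gradual process improvement as a Markov decision process. The guarantees closest in form to ours are those of Huang and Ahmed [9] and Taghavi and Huang [15] for capacity expansion on scenario trees. Their gaps are also independent of the horizon, and they come from rounding a linear relaxation. In our problem the investment decisions multiply the production quantities. We know of no earlier horizon-free guarantee for such projects in a warehouse with random prices or rate limits.

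We use lattice programming from Topkis [16], the polymatroid exchange argument of Edmonds [6], and the closure algorithm of Picard [12]. Submodularity of the physical charging capacity of a store appears in Morales [11]. Our new step, Proposition 2, builds a nested family of polymatroids from the sales of *optimal policies* at different cost levels.

Section 2 analyzes operations at a fixed cost level, and Section 3 gives the investment algorithm. Section 4 proves the lower bounds, Section 5 treats lead times, and Section 6 concludes.

## 2 Production and Sales Planning at a Fixed Cost Level

There are $T$ periods. Uncertainty is described by a finite scenario tree that is listed in the input, with positive node probabilities and all leaves in period $T$. Data and decisions with index $t$ depend on the period $t$ node, and $E_t$ denotes expectation given that node. All data are rational.

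A *store* of capacity $b$ first sells $y_t$ and then produces $x_t$ in period $t$, subject to

$$0\le y_t\le \min\{\bar y_t,I_{t-1}\},\qquad 0\le x_t\le \bar x_t,\qquad I_t=I_{t-1}-y_t+x_t\le b. \tag{1}$$

Here $\bar x_t,\bar y_t\ge0$ are rate limits, and $\bar y_t$ may also represent a random demand. If the unit production cost has been lowered by $\lambda\in[0,\bar K]$, the profit in the period is

$$P_t(y_t)-C_t(x_t)-H_t(I_t)+\lambda x_t. \tag{2}$$

The revenue $P_t$ is concave, and the production and holding costs $C_t$ and $H_t$ are convex. All three are continuous and piecewise linear on $[0,b]$. We call the store *classic* if $P_t(y)=p_ty$, $C_t(x)=c_tx$, $H_t=0$ and $\bar x_t=\bar y_t=b$. Discounting can be represented by branches on which all activity stops.

In this section $\lambda$ is constant over time. Let $J_t(I,\lambda)$ be the optimal expected profit from period $t$ on with opening inventory $I$, and let $J_{T+1}=0$. We begin with a monotonicity result of a standard type.

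**Proposition 1.** *Optimal decision rules, called the $\lambda$-rules, can be chosen so that along every scenario and over every interval of periods:*

*(a) the closing inventory is non-decreasing in the opening inventory;*

*(b) total sales are non-decreasing in the opening inventory and in $\lambda$;*

*(c) total production is non-increasing in the opening inventory.*

*Proof.* We use the following facts from [16, Chapter 2]. A concave function of the difference of two variables is supermodular, and bounds on such differences define a sublattice. If a continuous supermodular function on a sublattice is maximized over some of its variables, with compact feasible sets, then the maximum is supermodular and the largest maximizer is non-decreasing in the remaining variables.

Write $I=X-Y$, where $X$ and $Y$ are cumulative inflow and outflow, and put $G_t(X,Y,\lambda)=\lambda X+J_t(X-Y,\lambda)$. Then

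$$G_t(X,Y,\lambda)=\max_{Y'}\Big\{P_t(Y'-Y)+\max_{X'}\big\{-C_t(X'-X)-H_t(X'-Y')+E_tG_{t+1}(X',Y',\lambda)\big\}\Big\},$$

and every constraint in (1) bounds a difference of two variables. Since $G_{T+1}=\lambda X$ is supermodular, so is every $G_t$.

Choose the largest maximizers. The sales step $(X,Y)\mapsto(X,Y')$ and the production step $(X,Y')\mapsto(X',Y')$ are then non-decreasing in the state and in $\lambda$. Both commute with adding the same constant to the two coordinates, so the decisions depend on the state only through the inventory.

Let $I\le I'$. Comparing the starting states $(I,0)\le(I',0)$ gives (b), and comparing $(0,-I')\le(0,-I)$ gives (c). The second comparison shows that a sales step preserves the order of inventories, and the first shows the same for a production step. This gives (a). $\square$

Let $N_t(I,\lambda)\in[0,Tb]$ be the production in periods $t,\dots,T$ under the $\lambda$-rule from opening inventory $I$, and let $n_t=E_tN_t$. The function $J_t(I,\cdot)$ is a maximum of affine functions, one for each policy. It is therefore convex with subgradient $n_t(I,\cdot)$, and

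$$J_t(I,\lambda'')-J_t(I,\lambda')=\int_{\lambda'}^{\lambda''}n_t(I,\lambda)\,d\lambda. \tag{3}$$

The production of a single period need not increase with $\lambda$. For example, take an empty classic store with $b=1$, $(c_1,c_2,c_3)=(2,3,3)$ and $p_1=p_2=0$. Let $p_3$ be $0$ or $4$ with equal probability, revealed in period 2. With $\lambda=0$ the firm waits and produces in period 2 if the news is good. With $\lambda=3/2$ it produces in period 1 instead.

We therefore replace production by an accounting quantity that does increase in every period. A *throughput schedule* assigns to each node a nonnegative, non-decreasing function $\alpha_t(\lambda)$. We write $A_t(\lambda)=E_t\sum_{s=t}^T\alpha_s(\lambda)$.

**Proposition 2.** *There is a throughput schedule such that, at every node and for every $\lambda$,*

$$n_t(0,\lambda)\le A_t(\lambda)\le b+n_t(b,\lambda). \tag{4}$$

*Proof.* Fix a scenario. Append a period $T+1$ in which all remaining stock counts as sold and nothing is produced. This step is the monotone map $(X,Y)\mapsto(X,X)$, so Proposition 1 continues to hold. The sales in periods $s,\dots,T+1$ from opening inventory $I$ now equal $I+N_s(I,\lambda)$.

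Let $\sigma_\lambda(s,t)$ be the sales in periods $s,\dots,t$ under the $\lambda$-rule of a store that is full at the start of period $s$, with $\sigma_\lambda(s,s-1)=0$. For $s\le t+1\le v$ we have

$$\sigma_\lambda(1,v)-\sigma_\lambda(1,t)\le\sigma_\lambda(s,v)-\sigma_\lambda(s,t). \tag{5}$$

Indeed, both sides are sales in periods $t+1,\dots,v$. The store on the right holds at least as much as the store on the left at the start of period $s$. By (a) it does so at the start of period $t+1$, and (b) applies.

For $a\in\mathbb R^{T+1}$ write $a[s,t]=a_s+\dots+a_t$, and define

$$Q_\lambda=\{a\ge0:\ a[s,t]\le\sigma_\lambda(s,t)\text{ for all }s\le t\},\qquad Q^*_\lambda=\{a\in Q_\lambda:\ a[1,T+1]=\sigma_\lambda(1,T+1)\}.$$

We claim that every coordinatewise maximal $a\in Q_\lambda$ lies in $Q_\lambda^*$. By maximality, each period belongs to an interval whose constraint is tight. Let $[1,t]$ be the longest tight interval starting at 1. If $t\le T$, take a tight interval $[s,v]$ containing $t+1$. By (5),

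$$a[1,v]=a[1,t]+a[s,v]-a[s,t]\ge\sigma_\lambda(1,t)+\sigma_\lambda(s,v)-\sigma_\lambda(s,t)\ge\sigma_\lambda(1,v).$$

Thus $[1,v]$ is tight, which contradicts the choice of $t$ and proves the claim.

By (b), $Q_\lambda$ grows with $\lambda$. Given finitely many values of $\lambda$, we can process them in increasing order and raise the previous vector to a maximal one each time. This gives vectors $a(\lambda)\in Q^*_\lambda$ that are non-decreasing over those values. The product of the sets $Q_\lambda^*$ is compact, and each condition $a(\lambda)\le a(\lambda')$ is closed. By the finite intersection property, a non-decreasing choice exists on all of $[0,\bar K]$.

For this choice and every $s\le T$,

$$a(\lambda)[s,T+1]\le\sigma_\lambda(s,T+1)=b+N_s(b,\lambda),$$

$$a(\lambda)[s,T+1]\ge\sigma_\lambda(1,T+1)-\sigma_\lambda(1,s-1)\ge N_s(0,\lambda).$$

The last inequality follows from (b): its left side is the sales from period $s$ on for some opening inventory, and its right side is the sales for opening inventory zero.

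Finally, add $a_{T+1}$ to $a_T$, carry out the construction in every scenario, and set $\alpha_t(\lambda)=E_ta_t(\lambda)$. Taking conditional expectations gives (4). $\square$

Although the savings are earned on production, the schedule is built from sales. This choice makes its error one-sided, which is what yields the sharp constant. Call a schedule *$\delta$-accurate* if

$$-\delta b\le A_t(\lambda)-n_t(I,\lambda)\le(1+\delta)b \tag{6}$$

at every node, for every $I\in[0,b]$ and all but finitely many $\lambda$. By Proposition 1(c), a schedule satisfying (4) is $0$-accurate. For rational $\delta>0$ we compute a schedule as follows.

**Algorithm 1** (Throughput Schedule).

*Step 1:* For each node, each $I\in\{0,b\}$ and each $h=0,\dots,\lceil T/\delta\rceil$, find a minimizer of $J_t(I,\lambda)-h\delta b\lambda$ over $[0,\bar K]$. Let $0=\lambda_0<\dots<\lambda_g=\bar K$ consist of these points and the two endpoints.

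*Step 2:* For each node, $I\in\{0,b\}$ and $j=1,\dots,g$, compute
$$\bar n_{tj}(I)=\frac{J_t(I,\lambda_j)-J_t(I,\lambda_{j-1})}{\lambda_j-\lambda_{j-1}}.$$

*Step 3:* Find numbers $0\le\alpha_{t1}\le\dots\le\alpha_{tg}$ at each node that satisfy
$$\bar n_{tj}(0)\le E_t\sum_{s=t}^T\alpha_{sj}\le b+\bar n_{tj}(b).$$
Return the step functions with value $\alpha_{tj}$ on $(\lambda_{j-1},\lambda_j]$ and value $\alpha_{t0}=0$ at $0$.

**Proposition 3.** *Algorithm 1 returns a $\delta$-accurate schedule in time polynomial in the input size and $1/\delta$.*

*Proof.* The value $J_t(I,\lambda)$ is the optimum of a linear program on a subtree, in which $\lambda$ enters only the objective. In the dual, $\lambda$ enters only the right-hand side, and does so linearly. Each minimization in Step 1 is thus one linear program. Steps 2 and 3 also consist of linear programs of polynomial size.

By (3), $\bar n_{tj}(I)$ is the average of $n_t(I,\cdot)$ over $(\lambda_{j-1},\lambda_j)$. Averaging the schedule of Proposition 2 over these intervals shows that Step 3 is feasible.

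For $I\in\{0,b\}$, the subgradient $n_t(I,\cdot)$ is at most $h\delta b$ to the left of the corresponding minimizer and at least $h\delta b$ to its right. Hence no multiple of $\delta b$ lies strictly between two of its values on an open grid interval. It follows that $|n_t(I,\lambda)-\bar n_{tj}(I)|\le\delta b$ there. Combined with Step 3 and Proposition 1(c), this gives (6). $\square$

## 3 Joint Investment Problem

The firm starts with store 0, of capacity $b_0$ and given inventory, and has $M$ projects. Project $m$ may be executed once, at a node-dependent cost $q_{mt}$, and may be forbidden at some nodes. From its execution period $\tau_m$ on, it lowers the unit production cost of every store by $k_m\ge0$. It also opens an empty store $m$ of capacity $b_m\ge0$, with its own data in (1) and (2). We set $\tau_m=\infty$ if the project is not executed. Any precedence constraints of the form $\tau_m\le\tau_{m'}$ may be imposed.

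A *plan* $u$ gives at each node the values $u_{mt}=\mathbf 1_{\{\tau_m\le t\}}$, so investments can respond to the data observed so far. We put $\tau_0=1$, $u_{m0}=0$, and

$$K_t=\sum_{m=1}^Mk_mu_{mt},\qquad \bar K=\sum_{m=1}^Mk_m,\qquad \bar B=\sum_{m=0}^Mb_m.$$

Each open store earns (2) with $\lambda=K_t$. Let $\Pi(u)$ be the expected profit under optimal operations, net of project costs, and let $\Pi^*=\max_u\Pi(u)$. For a given plan, $\Pi(u)$ and the optimal operations are found by linear programming.

Classic stores with common prices and costs are equivalent to one warehouse of their total capacity. Any sale can be divided among the stores that hold stock, and any production among those that have room. The model therefore contains both investment problems of [1], with scheduled capacity increases treated as free projects. It also contains projects that expand capacity and reduce cost together.

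We now eliminate the operating decisions. Give each store $i$ a throughput schedule $\alpha^i$, denote its value functions by $J^i$ and its opening stock by $I^i$, and define

$$W_i(u)=E\sum_{t=1}^T\Big[(u_{it}-u_{i,t-1})\,J^i_t(I^i,0)+u_{it}\int_0^{K_t}\alpha^i_t(\lambda)\,d\lambda\Big]. \tag{7}$$

The integral is a nonnegative, non-decreasing convex function of $K_t$, and hence a supermodular function of $u$. Products of nonnegative, non-decreasing supermodular functions are supermodular, so $W_i$ is supermodular.

The *myopic policy* uses the $K_t$-rule in period $t$. It acts as if no further saving will ever be installed.

**Proposition 4.** *Suppose $\alpha^i$ is $\delta$-accurate. Under any plan $u$, every operating policy earns at most $W_i(u)+\delta b_iE[K_T]$ in expectation at store $i$, and the myopic policy earns at least $W_i(u)-(1+\delta)b_iE[K_T]$.*

*Proof.* We omit the store index from $J$, $n$, $\alpha$, $A$ and $\tau$. Put $\kappa_t=u_{it}K_t$ and $\kappa_0=0$. This sequence is non-decreasing, and $\kappa_t$ is known in period $t$. For $t\ge\tau$, the profit $r_t$ of any policy satisfies the Bellman inequality

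$$r_t+E_tJ_{t+1}(I_t,\kappa_t)\le J_t(I_{t-1},\kappa_t),$$

with equality for the myopic policy. Sum over $t\ge\tau$, take expectations, and apply (3) to the differences $J_t(I_{t-1},\kappa_t)-J_t(I_{t-1},\kappa_{t-1})$. This gives

$$E\sum_{t=\tau}^Tr_t\le E\Big[\mathbf 1_{\{\tau\le T\}}J_\tau(I^i,0)+\sum_{t=\tau}^T\int_{\kappa_{t-1}}^{\kappa_t}n_t(I_{t-1},\lambda)\,d\lambda\Big], \tag{8}$$

again with equality for the myopic policy.

Replace $n_t(I_{t-1},\lambda)$ by $A_t(\lambda)$. The intervals of integration have total length at most $K_T$. By (6), the right side of (8) therefore changes by an amount between $-\delta b_iE[K_T]$ and $(1+\delta)b_iE[K_T]$. It then equals $W_i(u)$, because

$$E\sum_{t=1}^T\int_{\kappa_{t-1}}^{\kappa_t}A_t(\lambda)\,d\lambda=E\sum_{t=1}^T\sum_{s=t}^T\int_{\kappa_{t-1}}^{\kappa_t}\alpha_s(\lambda)\,d\lambda=E\sum_{s=1}^T\int_0^{\kappa_s}\alpha_s(\lambda)\,d\lambda.\qquad\square$$

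With $\delta=0$, Propositions 2 and 4 show that the optimal operating profit lies between $\sum_iW_i(u)-\bar BE[K_T]$ and $\sum_iW_i(u)$. This is statement (i) of the introduction.

**Algorithm 2** (Investment Plan).

*Step 1:* Run Algorithm 1 for every store with $\delta=\varepsilon/2$.

*Step 2:* Find a plan $\hat u$ that maximizes
$$F(u)=\sum_{i=0}^MW_i(u)-E\sum_{m=1}^M\sum_{t=1}^Tq_{mt}(u_{mt}-u_{m,t-1})-(1+\delta)\bar B\,E[K_T].$$

*Step 3:* Operate the stores under $\hat u$, either optimally or by the myopic policy.

**Theorem 5.** *For every rational $\varepsilon>0$, Algorithm 2 finds $\hat u$ by linear programming and one minimum cut, in time polynomial in $1/\varepsilon$ and the size of the input, including the scenario tree. Its expected profit is at least*

$$\max_u\big\{\Pi(u)-(1+\varepsilon)\bar B\,E[K_T(u)]\big\}\ \ge\ \Pi^*-(1+\varepsilon)\bar B\bar K .$$

*Proof.* By Proposition 4, the myopic policy under $\hat u$ has expected net profit at least $F(\hat u)$. The same proposition shows that every plan satisfies $F(u)\ge\Pi(u)-(1+2\delta)\bar BE[K_T(u)]$. Since $F(\hat u)\ge F(u)$, the guarantee follows.

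It remains to implement Step 2. For the step functions of Algorithm 1,

$$\int_0^{K_t}\alpha^i_t(\lambda)\,d\lambda=\sum_j(\alpha^i_{tj}-\alpha^i_{t,j-1})\,(K_t-\lambda^i_{j-1})^+,$$

and all coefficients are nonnegative. For each term introduce binary variables $s,z_1,\dots,z_M$, and use the identity

$$u_{it}(K_t-\lambda)^+=\max\Big\{\sum_mk_mz_m-\lambda s:\ s\le u_{it},\ z_m\le s,\ z_m\le u_{mt}\Big\}.$$

The remaining terms of $F$ are linear in $u$. Plans are described by $u_{m,t-1}\le u_{mt}$ along the tree, by the reverse inequality at forbidden nodes, and by $u_{m't}\le u_{mt}$ for each precedence constraint.

Step 2 thus maximizes a linear function of polynomially many binary variables, subject only to fixed values and inequalities between pairs of variables. This is a maximum weight closure problem, which is solved by one minimum cut [12]. $\square$

When all $k_m$ are zero, the algorithm is exact. For another interpretation, suppose that each project costs at least $L$ loads of its own savings, so that $q_{mt}\ge L\bar Bk_m$. The algorithm then earns at least the optimal profit of the instance in which all project costs are multiplied by $1+(1+\varepsilon)/L$.

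## 4 Hardness of the Investment Problem

All instances in this section have one classic store of capacity 1 that starts empty, and projects with $k_m=1$ and $b_m=0$. Thus $\bar B\bar K=M$.

We first describe a deterministic market made of $S$ *slots* of three periods each. Slot $j$ has base production costs $(M+1,\ M+1+f_j,\ M+1)$ and selling prices $(0,\ 0,\ M+1)$, where $f_j\ge0$ is its *fee*. Projects may be executed only in middle periods. Let $\ell_j$ be the number executed in slot $j$.

Net production costs are positive, so only units sold in third periods can be profitable. Consider the unit sold in slot $j$. Its margin is $\sum_{i<j}\ell_i$ if it is produced in the first period of the slot, and no more if it is produced earlier. Producing it in the middle period adds $\ell_j-f_j$. The optimal operating profit is therefore

$$\sum_j\Big(\sum_{i<j}\ell_i+(\ell_j-f_j)^+\Big).$$

We charge $S-j$ for executing a project in slot $j$, which leaves a net profit of

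$$\sum_j(\ell_j-f_j)^+. \tag{9}$$

Appending slots in which all projects are forbidden raises all charges and preserves (9). In this way project costs can be kept nonnegative after the adjustments below.

We reduce from Label Cover. An instance is a simple bipartite graph with edge set $\mathcal E$ and a map $\pi_{vw}:\{1,\dots,R\}\to\{1,\dots,R\}$ for each edge from a left vertex $v$ to a right vertex $w$. A labeling of the vertices satisfies the edge if $\pi_{vw}$ maps the label of $v$ to that of $w$. By the PCP theorem [2] and parallel repetition [13], for each $\eta>0$ there is an $R$ for which it is NP-hard to distinguish the following cases:

- *Yes:* some labeling satisfies every edge.
- *No:* every labeling satisfies at most $\eta^2|\mathcal E|$ edges.

After deleting isolated vertices and duplicating each right vertex, we may assume that every left vertex has at least two neighbors.

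**Theorem 6.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm always finds a plan with profit at least $\Pi^*-(1-\varepsilon)\bar B\bar K$. This holds for one classic store of unit capacity and projects with unit savings, in each of the following cases:*

*(a) the data are deterministic and the precedence constraints form disjoint chains;*

*(b) the data are given on a scenario tree and there are no precedence constraints.*

*Proof.* Choose a positive rational $\eta\le\varepsilon/6$, take a Label Cover instance for this $\eta$, and put $L=\lceil R/\eta\rceil$. Let $d_w$ be the degree of $w$.

*Part (a).* The slots are arranged in $L+R$ rounds. Each round lists the right vertices in the same order and gives vertex $w$ the consecutive slots $(w,1),\dots,(w,R)$, each with fee $\eta d_w$.

Each left vertex $v$ has a chain of projects $(v,i,w)$, where $i=1,\dots,L$ and $w$ ranges over its neighbors. The chain is ordered lexicographically by $(i,w)$, and $M=L|\mathcal E|$. Project $(v,i,w)$ has $R+1$ options. Option $g\le R$ executes it in slot $(w,\pi_{vw}(g))$ of round $i+g$. Option $R+1$ does not execute it.

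Two consecutive projects with options $g$ and $g'$ respect their precedence constraint exactly when $g\le g'$. This is clear if either option is $R+1$, or if both projects have the same $i$. Otherwise they lie in rounds $i+g$ and $i+1+g'$, and the first belongs to a later right vertex than the second. The first must then lie in a strictly earlier round, which again means $g\le g'$.

For each option $g$, add $M(R+1-g)$ to the cost of the first project of each chain, and subtract the same expression from the cost of the last. The net extra cost of a chain is $M(g_{\rm last}-g_{\rm first})\ge0$. Since (9) is at most $M$, a plan with positive profit uses a single option $g_v$ throughout the chain of each $v$. Its profit is then (9).

In the Yes case, let $g_v$ be the label of $v$ in a labeling that satisfies every edge. In each of the rounds $R+1,\dots,L+1$, every right vertex $w$ receives $d_w$ projects in a single slot. Hence

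$$\Pi^*\ge(L-R+1)(1-\eta)|\mathcal E|\ge(1-2\eta)M.$$

In the No case, consider a plan with positive profit. Let $d_{wh}$ count the neighbors $v$ of $w$ with $g_v\le R$ and $\pi_{vw}(g_v)=h$. In any round, slot $(w,h)$ receives at most $d_{wh}$ projects. For each $w$, at most $1/\eta$ values of $h$ have $d_{wh}>\eta d_w$. Labeling each $w$ by a maximizer of $d_{wh}$ shows that $\sum_w\max_hd_{wh}\le\eta^2|\mathcal E|$. Each round thus contributes at most $\eta|\mathcal E|$ to (9), and

$$\Pi^*\le(L+R)\eta|\mathcal E|\le2\eta M.$$

An algorithm with loss at most $(1-\varepsilon)M$ earns at least $(\varepsilon-2\eta)M\ge4\eta M$ in the Yes case. It therefore distinguishes the two cases.

*Part (b).* We keep the instance of part (a), drop its precedence constraints, and let rare scenarios enforce them. Let $T_0$ be its horizon. Let $\Lambda$ be an integer bound on the sum of the absolute cash flows under any decisions, whether or not they respect precedence. We can take $\Lambda$ of polynomial magnitude.

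The $T_0$ periods form the trunk of a tree. For every consecutive pair $(m,m')$ in a chain and every $t\le T_0$, attach a branch after trunk node $t$ with unconditional probability $\theta$. If there are $Z$ branches in total, take $1/\theta=2Z(\Lambda+2)$.

Each branch has $\Lambda/\theta+1$ periods with base cost $M+1$ and price 2. In its first period, every remaining project other than $m$ and $m'$ may be executed for free. No other execution is allowed on the branch. Pad all scenarios, including the trunk, to a common length with periods of base cost $M+1$ and price 0 in which projects are forbidden. The tree has polynomial size.

On a branch, the unit margin is 1 if all $M$ projects have been executed and at most 0 otherwise. The optimal profit on the branch is therefore $2I_t+(\Lambda/\theta)u_{mt}u_{m't}$, where $I_t$ and $u$ refer to the trunk.

For each pair $(m,m')$, raise the cost of executing $m'$ at trunk node $s$ by $\Lambda(T_0-s+1)$ divided by the probability of that node. The expected surcharge is $\Lambda\sum_{t\le T_0}u_{m't}$. For any trunk decisions followed by optimal branch decisions, the expected profit is then

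$$\text{(deterministic profit)}-\Lambda\sum_{(m,m')}\sum_{t\le T_0}u_{m't}(1-u_{mt}),$$

up to an error of at most $Z\theta(\Lambda+2)=1/2$. The error comes from the probability of leaving the trunk and from the terms $2I_t$.

Decisions that violate a precedence constraint on the trunk earn at most $1/2$. The new optimum is therefore within $1/2$ of the optimum in part (a), which is nonnegative. Since $\eta M\ge1$, we have $4\eta M-1/2>2\eta M+1/2$, and the algorithm still distinguishes the two cases. $\square$

With neither randomness nor precedence constraints, a loss of order $\bar B\bar K$ is still unavoidable. The proof adapts the iterated covering argument that Guha and Khuller [8] use for facility location.

**Proposition 7.** *Fix $\varepsilon\in(0,1/e)$. For one classic store with deterministic data and no precedence constraints, no polynomial-time algorithm guarantees a loss of at most $(1/e-\varepsilon)\bar B\bar K$ unless P = NP.*

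*Proof.* Take a Set Cover instance with $M$ elements whose smallest cover has size $\omega$. We can try all values of $\omega$. Make each set a slot, and make each element a project that is allowed in the slots of the sets containing it. Choose a rational $\gamma\in[1/e,1/e+\varepsilon/2]$ and give every slot the fee $\gamma M/\omega$. By (9), $\Pi^*\ge(1-\gamma)M$.

Run the supposed algorithm, and let $\beta\omega$ be the number of slots with $\ell_j>f_j$. The corresponding sets cover a fraction of the elements that is at least

$$1-\gamma-\frac1e+\varepsilon+\beta\gamma\ \ge\ 1-\frac{2-\beta}{e}+\frac\varepsilon2\ \ge\ 1-e^{-\beta}+\frac\varepsilon2 .$$

The middle expression is at most 1, so $\beta\le2$. The uncovered fraction is at most $e^{-\beta-\varepsilon/2}\le e^{-(1+\varepsilon/4)\beta}$.

Repeating the procedure on the uncovered elements gives a cover of size at most $\omega\big(2+\ln M/(1+\varepsilon/4)\big)$. However, Set Cover is NP-hard to approximate within $(1-\varepsilon')\ln M$ for every fixed $\varepsilon'>0$ [5]. $\square$

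## 5 Investment Problem with Lead Times

Inequality (5) uses the fact that the state of a store is a single number. We now allow a vector state, at the price of a logarithmic factor.

A *flow system* of capacity $b$ has a state $z\in\mathcal Z\subset\mathbb R^d$ of cumulative flows, where $z^1$ is cumulative production. The set $\mathcal Z$ is defined by bounds on differences of coordinates, including $0\le z^1-z^j\le b$ for all $j$.

In each period the system moves from $z$ to some $z'\in\mathcal Z$, subject to bounds on differences of the coordinates of $(z,z')$. These bounds include $0\le z'^1-z^1\le b$ and must always permit some move. The profit is $K_t(z'^1-z^1)$ plus a sum of concave piecewise linear functions of such differences.

Lost-sales systems with fixed lead times have this form when their total stock, including stock in transit, is limited to $b$; compare Zipkin [18]. The same holds for their serial versions.

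**Theorem 8.** *If the stores of §3 are replaced by flow systems with given opening states, then a plan with loss at most $(2D+8)\bar B\bar K$ can be found in polynomial time, where $D=\lceil\log_2(T+2)\rceil$.*

*Proof.* As in Proposition 1, $\lambda z^1+J_t(z,\lambda)$ is supermodular. The largest optimal move is non-decreasing in $(z,\lambda)$ and commutes with adding a constant to all coordinates. Two states with the same first coordinate differ by at most $b$ in each coordinate. Hence production over any interval is non-decreasing in $\lambda$, and it changes by at most $b$ when the opening state changes.

Fix a scenario and a state $z^\circ$, and let $x^\lambda$ be the production path of the $\lambda$-rule started from $z^\circ$ in period 1. For every interval $U$ of periods,

$$x^\lambda[U]\le x^{\lambda'}[U]+b\qquad\text{whenever }\lambda\le\lambda'. \tag{10}$$

Group the values of $\lambda$ by $\lfloor x^\lambda[1,T]/b\rfloor$. This gives at most $T+1$ groups, each an interval. Within a group, $x^\lambda[s,T]$ varies by at most $b$, by (10) and the monotonicity of $x^\lambda[1,s-1]$. Pick one representative path from each group.

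We assign coordinatewise ordered vectors $a$ to the groups by bisection, treating the median group first and using the constant vectors $0$ and $b$ as outer bounds. At depth $i\le D$ we ensure that $|a[U]-x[U]|\le ib$ for all $U$, where $x$ is the representative path.

Let $a^-\le a^+$ be the nearest vectors already assigned. By induction and (10), $a^-[U]\le x[U]+ib$ and $a^+[U]\ge x[U]-ib$ for all $U$. Together with $a^-\le a^+$, these inequalities say that the system of difference constraints

$$0\le e_t\le ib\quad(0\le t\le T),\qquad a^-_t-x_t\le e_t-e_{t-1}\le a^+_t-x_t\quad(1\le t\le T)$$

has no negative cycle. It is therefore feasible, and $a_t=x_t+e_t-e_{t-1}$ has the required properties.

Taking conditional expectations gives a throughput schedule with $|A_t(\lambda)-n_t(z,\lambda)|\le(D+2)b$ for all $z$. Run Algorithm 1 with $\delta=1$, with the single state $z^\circ$ in Steps 1 and 2, and with the bounds $\bar n_{tj}(z^\circ)\pm(D+2)b$ in Step 3. As in Proposition 3, Step 3 is feasible, and its output satisfies $|A_t(\lambda)-n_t(z,\lambda)|\le(D+4)b$ for all $z$ and all $\lambda$ off the grid.

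The proofs of Proposition 4 and Theorem 5 use only this error bound, equation (3) and the Bellman inequality. They apply with both $\delta$ and $1+\delta$ replaced by $D+4$. $\square$

## 6 Conclusion

We have shown that capacity and cost efficiency investments for separately operated convex stores on an explicit scenario tree can be timed to within $1+\varepsilon$ loads of savings, and that the constant 1 is best possible unless P = NP. The planner needs only a throughput schedule and the base value of each store. The operators need to know only the savings already installed.

Several questions remain. For independent projects with deterministic data, the best constant lies between $1/e$ and $1$. We do not know whether the logarithm in Theorem 8 is necessary. Finally, our projects save a fixed amount per unit. An improvement in conversion efficiency saves an amount proportional to the random purchase price, and it would be useful to know whether a horizon-free guarantee holds for such projects.
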